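# A short proof of strong convergence for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split equality problem (SEP) asks for points $x\in C$ and $y\in Q$ with $Ax=By$, where $C$, $Q$ are closed convex sets in real Hilbert spaces and $A$, $B$ are bounded linear operators. Suppose that a solution exists, put $G=[A,-B]$, and fix a step size $\gamma>0$ with $\gamma\|G\|^2<2$. Shi, Chen and Wu proved that a damped projection algorithm converges strongly to the minimum-norm solution if the damping parameters tend to zero, have divergent sum and vary slowly. We give a short self-contained proof which does not use the slow variation. It rests on one estimate for a single step, valid at every point of the space. The proof needs no bound on the iterates, no asymptotic regularity, no demiclosedness principle and no case distinction. The same estimate also gives their theorems on the Tychonov net and on the KM-CQ-like algorithm.

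**Keywords:** split equality problem; minimum-norm solution; strong convergence; Tychonov regularization

## 1 Introduction and preliminaries

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The *split equality problem* (SEP) of Moudafi [1] is to solve
$$x\in C,\qquad y\in Q,\qquad Ax=By. \tag{1.1}$$
The case $H_2=H_3$, $B=I$ is the *split feasibility problem* (SFP) of Censor and Elfving [2]. We write
$$H=H_1\times H_2,\qquad S=C\times Q,\qquad G(x,y)=Ax-By,\qquad T=I-\gamma G^*G,$$
and denote by $P_S$ the metric projection onto $S$.

Moudafi's alternating CQ-algorithms for SEP converge weakly. To obtain strong convergence, Shi, Chen and Wu [3] studied the following two schemes, whose counterparts for SFP are due to Wang and Xu [4] and to Dang and Gao [5], respectively.

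*Damped projection algorithm:*
$$w_{n+1}=P_S\big[(1-\alpha_n)Tw_n\big].$$

*KM-CQ-like algorithm:*
$$w_{n+1}=(1-\beta_n)w_n+\beta_nP_S\big[(1-\alpha_n)Tw_n\big].$$

As in [3], we assume throughout that SEP has a solution, that $\gamma>0$, and that $\gamma\|G\|^2<2$. (The last condition is written there with the spectral radius of $G^*G$, which equals $\|G\|^2$.) The main theorem [3, Theorem 3.2] states that the first scheme converges strongly to the minimum-norm solution if $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and
$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty\quad\text{or}\quad |\alpha_{n+1}-\alpha_n|/\alpha_n\to0. \tag{1.2}$$

The proof in [3] first bounds $\{w_n\}$. It then shows in turn that $w_{n+1}-w_n$, $w_n-P_STw_n$ and $w_n-Tw_n$ tend to zero, locates the weak cluster points, and finally estimates the distance to the solution. It uses the demiclosedness principle, a theorem on fixed points of products of averaged mappings, and two applications of a lemma on recursive inequalities.

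Other approaches are known.

- The points $u_n=(1-\alpha_n)Tw_n$ satisfy $u_{n+1}=(1-\alpha_{n+1})TP_Su_n$. This is Halpern's iteration [6] with anchor $0$ for the averaged mapping $TP_S$. Results of Chidume and Chidume [7], Suzuki [8] and Saejung [9] therefore apply, and they already show that (1.2) is unnecessary. This reduction leaves the work to those theorems.
- Direct proofs for Halpern-type schemes commonly bound the iterates and then use Maingé's argument [10], with two cases according to whether the distance to the solution is eventually monotone. A variant, which we recall from work of Wang and Xu (cf. [11]), instead divides the residual by $\alpha_n$ and includes it in the error term. Either way, one shows along a subsequence that the residual vanishes and that consecutive iterates approach each other.
- Closest to our argument is May's proof [12, Section 4] for the regularized gradient projection method, which was inspired by Cominetti, Peypouquet and Sorin [13]. May estimates one step by a difference of values of the Tychonov functional plus a multiple of $\|w_{n+1}-w_n\|^2$. He controls the first term through the regularized minimizers, and proves the second summable by a separate descent argument. That argument assumes decreasing regularization parameters, which (1.2) does not imply.

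The purpose of this paper is to give a proof in which nothing about the sequence has to be established before its convergence. The key step is to use the self-adjointness of $T$ to move it from the old point onto the new one. The error in one step then depends on the new point alone, for every admissible $\gamma$, and the minimality of the solution bounds this error uniformly over $S$. No term $\|w_{n+1}-w_n\|$ ever appears.

The other ingredients are standard. The weak compactness argument below is familiar from penalty methods; see [14, proof of Theorem 3.3] for a recent instance. The final recursion is the simplest case of a lemma of Xu [15]. We write out both.

Section 2 contains the one-step estimate (Lemma 2.2) and applies it to the Tychonov net. Section 3 deduces the main theorem (Theorem 3.2), and Section 4 treats the KM-CQ-like algorithm (Theorem 4.2). The whole proof of the main theorem consists of Lemma 2.2 and the few lines following Theorem 3.2.

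We use only two textbook facts about Hilbert spaces.

**(P)** If $K$ is nonempty, closed and convex, every point $u$ has a unique nearest point $P_Ku$ in $K$. A point $z\in K$ equals $P_Ku$ if and only if $\langle u-z,v-z\rangle\le0$ for all $v\in K$.

**(W)** Every bounded sequence has a weakly convergent subsequence. Closed convex sets, in particular closed balls, are weakly closed, and bounded linear operators preserve weak convergence.

## 2 The minimum-norm solution and a one-step estimate

The solution set $\Gamma=\{w\in S:Gw=0\}$ is closed and convex, and it is nonempty by assumption.

**Definition 2.1** The *minimum-norm solution* of SEP is $p=P_\Gamma0$.

The operator $T$ is self-adjoint, and $Tp=p$. With $c=\gamma(2-\gamma\|G\|^2)>0$, every $v\in H$ satisfies
$$\|Tv\|^2=\|v\|^2-2\gamma\|Gv\|^2+\gamma^2\|G^*Gv\|^2\le\|v\|^2-c\|Gv\|^2. \tag{2.1}$$
For $\alpha\in(0,1)$, put $R_\alpha w=P_S[(1-\alpha)Tw]$.

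**Lemma 2.2** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that*
$$\|R_\alpha w-p\|^2\le(1-\alpha)\|w-p\|^2+\alpha\varepsilon\qquad\text{for all }w\in H,\ 0<\alpha<\delta. \tag{2.2}$$

*Proof* Put $z=R_\alpha w$, $d=w-p$ and $e=z-p$. Since $(1-\alpha)Tw-z=(1-\alpha)Td-\alpha p-e$, fact (P) with $K=S$ and $v=p$ gives
$$2\|e\|^2\le2(1-\alpha)\langle Td,e\rangle-2\alpha\langle p,e\rangle.$$
By self-adjointness, (2.1) and $Ge=Gz$,
$$2\langle Td,e\rangle=2\langle d,Te\rangle\le\|d\|^2+\|Te\|^2\le\|d\|^2+\|e\|^2-c\|Gz\|^2.$$
Also $-2\langle p,e\rangle=\|e\|^2+\|p\|^2-\|z\|^2$. Substituting these and cancelling $\|e\|^2$, we obtain
$$\|z-p\|^2\le(1-\alpha)\|w-p\|^2+\alpha\Big(\|p\|^2-\|z\|^2-c\,\frac{1-\alpha}{\alpha}\|Gz\|^2\Big). \tag{2.3}$$

If the lemma fails for some $\varepsilon>0$, then (2.3) yields numbers $a_k\to0^+$ and points $z_k\in S$ with
$$\|z_k\|^2+c\,\frac{1-a_k}{a_k}\|Gz_k\|^2<\|p\|^2-\varepsilon.$$
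Thus $\|z_k\|^2<\|p\|^2-\varepsilon$ and $Gz_k\to0$. By (W), a subsequence converges weakly to a point $\bar z\in S$ with $G\bar z=0$ and $\|\bar z\|^2\le\|p\|^2-\varepsilon$. This is a solution of smaller norm than $p$, a contradiction. $\square$

As a first application, which is not needed later, we recover Theorems 2.4 and 2.7 of [3].

**Theorem 2.3** *For $\lambda>0$, let $w_\lambda$ minimize $\frac12\|Gw\|^2+\frac\lambda2\|w\|^2$ over $S$, or equivalently let*
$$w_\lambda=P_S\big[(1-\lambda\gamma)w_\lambda-\gamma G^*Gw_\lambda\big].$$
*Then $w_\lambda\to p$ strongly as $\lambda\to0$.*

*Proof* Both descriptions say that $w_\lambda\in S$ and $\langle G^*Gw_\lambda+\lambda w_\lambda,v-w_\lambda\rangle\ge0$ for all $v\in S$. For $\alpha=\gamma\lambda/(1+\gamma\lambda)$ we have
$$w_\lambda-(1-\alpha)Tw_\lambda=(1-\alpha)\gamma\,(G^*Gw_\lambda+\lambda w_\lambda),$$
so $w_\lambda=R_\alpha w_\lambda$ by (P). Given $\varepsilon>0$, inequality (2.2) now yields $\|w_\lambda-p\|^2\le\varepsilon$ for all small $\lambda$. $\square$

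## 3 The damped projection algorithm for SEP

The following is Algorithm 3.1 of [3] without condition (1.2).

**Algorithm 3.1** Choose any $w_0=(x_0,y_0)\in H$ and define $w_n=(x_n,y_n)$ by
$$w_{n+1}=P_S\big[(1-\alpha_n)(I-\gamma G^*G)w_n\big], \tag{3.1}$$
that is,
$$\begin{cases}x_{n+1}=P_C\big\{(1-\alpha_n)[x_n-\gamma A^*(Ax_n-By_n)]\big\},\\[2pt] y_{n+1}=P_Q\big\{(1-\alpha_n)[y_n+\gamma B^*(Ax_n-By_n)]\big\},\end{cases}$$
where the numbers $\alpha_n\in(0,1)$ satisfy

(i) $\alpha_n\to0$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$.

**Theorem 3.2** *Suppose that SEP (1.1) has a solution, $\gamma>0$ and $\gamma\|G\|^2<2$. Then the iterates of Algorithm 3.1 converge in norm to the minimum-norm solution $p$.*

*Proof* Put $s_n=\|w_n-p\|^2$ and fix $\varepsilon>0$. By (i) and Lemma 2.2, there is $N$ such that
$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon),\qquad n\ge N.$$
Hence, for $n\ge N$,
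$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^{n}(1-\alpha_k)\le s_N\exp\Big(-\sum_{k=N}^{n}\alpha_k\Big).$$
By (ii), $\limsup_n s_n\le\varepsilon$. Since $\varepsilon$ is arbitrary, $s_n\to0$. $\square$

**Remark 3.3** For $B=I$, the solutions of SEP are the pairs $(x,Ax)$ with $x\in C$ and $Ax\in Q$. So $x_n$ converges strongly to the solution of SFP which minimizes $\|x\|^2+\|Ax\|^2$. The term "minimum-norm" in [3, Corollary 3.4] has to be read in this sense. For example, let $C=\{(s,t)\in\mathbb R^2:s+t=1\}$, $Q=\mathbb R$ and $A(s,t)=s$. The limit is then $(\frac13,\frac23)$, whereas $\|x\|$ is least at $(\frac12,\frac12)$.

## 4 The KM-CQ-like algorithm for SEP

Because (2.2) holds at every point of $H$, it also applies when each step is averaged with the current iterate.

**Algorithm 4.1** Choose any $w_0\in H$ and put
$$w_{n+1}=(1-\beta_n)w_n+\beta_nP_S\big[(1-\alpha_n)(I-\gamma G^*G)w_n\big], \tag{4.1}$$
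where $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$ satisfy

(i) $\alpha_n\to0$;

(ii) $\sum_{n=0}^\infty\alpha_n\beta_n=\infty$.

**Theorem 4.2** *Suppose that SEP (1.1) has a solution, $\gamma>0$ and $\gamma\|G\|^2<2$. Then the iterates of Algorithm 4.1 converge in norm to the minimum-norm solution $p$.*

*Proof* Put $s_n=\|w_n-p\|^2$ and fix $\varepsilon>0$. By convexity of $\|\cdot\|^2$ and Lemma 2.2, for all large $n$,
$$s_{n+1}\le(1-\beta_n)s_n+\beta_n\|R_{\alpha_n}w_n-p\|^2\le(1-\alpha_n\beta_n)s_n+\alpha_n\beta_n\varepsilon.$$
This is the recursion in the proof of Theorem 3.2 with $\alpha_n\beta_n$ in place of $\alpha_n$. Hence $s_n\to0$. $\square$

**Remark 4.3** Theorem 4.3 of [3] asserts strong convergence of (4.1) to some solution when $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $|\alpha_{n+1}-\alpha_n|\to0$ and $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$. These conditions imply those of Algorithm 4.1, after finitely many steps are discarded if necessary. Theorem 4.2 therefore contains that result and identifies its limit.
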